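# Minimum Entropy of Capacity-Achieving Strategies for Block-Memoryless Channels with Causal Channel Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The least entropy of a random strategy that exactly achieves the capacity of a block-memoryless channel with causal channel side information (CSI) is studied. It is shown that, whenever a block has at least eight input words, the only optimal strategy can be uniform on as many values as Kramer's cardinality bound allows. For the case where the transmitter CSI is a function of the receiver CSI, the problem reduces to realizing a causal input distribution. The least entropy needed for this is determined to within 1.11 bits, for all finite alphabets and all block lengths. For a memoryless input distribution and block length $n$, it is shown to equal $n\bar H+\alpha\sqrt n+\beta\ln n+O(1)$, with explicit coefficients.

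## I. INTRODUCTION

Starting from the capacity formula of Farmanbar and Khandani [1], this correspondence asks how small the auxiliary random variable in that formula can be made.

The formula concerns a block-memoryless (BM) channel with causal CSI at the transmitter (CSIT) and possibly different CSI at the receiver (CSIR). Its auxiliary variable is a random strategy, which lists the channel input for every history of the CSIT within a block. The value of the formula is exact, but the number of strategies is doubly exponential in the block length. We measure a random strategy by its entropy, that is, by the information per block needed to specify it before the CSIT arrives.

Kramer [2] proved that a singly exponential number of strategies suffices. When the CSIT is a function of the CSIR, it is shown in [1] that a random strategy matters only through the input distribution it induces. For blocks of length one, minimizing the entropy for a given induced distribution is the minimum-entropy coupling problem. With an unrestricted number of marginals, Li [3] approximated this minimum to within 2 bits, and Compton *et al.* [4] to within about 1.22 bits. Information-spectrum lower bounds appear in [4], [5]. These couplings need not be causal when they are applied to whole blocks. The causal problem for repeated uses of a memoryless kernel is considered in [6], which gives an exact value for two uses and a construction for three.

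We obtain three results. Theorem 1 shows that Kramer's bound cannot be improved, even in entropy, if a block has at least eight input words. Theorem 2 solves the causal problem to within 1.11 bits at every block length, which also narrows the gap of [4] at length one. Theorem 3 gives the asymptotics for every memoryless kernel up to a bounded term. Its leading term is the largest row entropy, as one expects from channel simulation [7]. Causality doubles the coefficient of $\sqrt n$, and third moments can produce a further term of order $\ln n$.

The main idea behind Theorem 2 is to run the binary expansion method of Knuth and Yao [8] against an opponent who chooses each CSIT symbol after seeing the previous inputs. The constant 1.11 also arises as the mean overhead of that method for uniform distributions [9]. For long blocks, the opponent solves a variance control problem. Its diffusion limit is due to McNamara [10] and was used for feedback coding in [11]. We need that limit with corrections accurate to a bounded shift.

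Random variables are written in upper case and alphabets in calligraphic type, and $x^i=(x_1,\dots,x_i)$. Entropy is in nats unless bits are named. The binary entropy function is $h$, the standard normal density is $\phi$, and $\gamma$ is Euler's constant. For $q\ge0$ and $\theta>0$, we put $q\bmod\theta=q-\theta\lfloor q/\theta\rfloor$.

## II. CHANNEL MODEL

We use the model of [1] and write $n$ for the block length. All alphabets are finite. The state, the CSIT and the CSIR of a block have joint distribution $p(s^n,u^n,v^n)$, and the channel is $p(y^n|x^n,s^n)$. Different blocks are independent.

A *strategy* is a map $t:\mathcal U^n\to\mathcal X^n$ whose $i$-th coordinate depends only on $u^i$. By [1, Theorem 1], the capacity is

$$C=\max_{p(t)}\frac1n I(T;Y^n|V^n),\tag{1}$$

where $T$ is independent of $(S^n,U^n,V^n)$ and $X^n=T(U^n)$. We denote by $H_{\min}$ the least value of $H(T)$ among the maximizers of (1).

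A *causal kernel* is a conditional distribution of the form $P(x^n|u^n)=\prod_i p(x_i|x^{i-1},u^i)$. A distribution $p(t)$ *realizes* $P$ if

$$P(x^n|u^n)=\sum_{t:\,t(u^n)=x^n}p(t)\qquad\text{for all }x^n,u^n.\tag{2}$$

This is equation (19) of [1]. Every $p(t)$ realizes a causal kernel. We denote by $H^*(P)$ the least entropy of a solution of (2).

A *probe* is a map $\tau:\mathcal X^n\to\mathcal U^n$ whose $i$-th coordinate depends only on $x^{i-1}$. It defines the probability distribution

$$P_\tau(x^n)=P(x^n|\tau(x^n)).$$

For each strategy $t$ and probe $\tau$, exactly one word satisfies $t(\tau(x^n))=x^n$. It is obtained by letting $\tau$ and $t$ move in turn, and we call it their *play*.

## III. MINIMUM STRATEGY ENTROPY OF BLOCK-MEMORYLESS CHANNELS WITH CSI

In the present notation, the bound of [2, Theorem 3] implies that (1) has a maximizer supported on at most

$$D=1+(|\mathcal X|-1)\sum_{i=1}^n|\mathcal X|^{i-1}|\mathcal U|^i\tag{3}$$

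strategies. The reason is that the causal kernels form a polytope of dimension $D-1$, and the objective in (1) is linear in $p(t)$ once the realized kernel is fixed. One might hope that most of these strategies can be given very small probability. In general they cannot.

*Theorem 1:* Every BM channel has $H_{\min}\le\ln D$. Conversely, let $|\mathcal X|^n\ge8$ and $\varepsilon>0$. There is a BM channel with binary output for which the maximizer of (1) is unique and is uniform on $D$ strategies. For this channel, $\Pr\{U^n\ne k(V^n)\}<\varepsilon$ for some function $k$.

*Proof:*

*Achievability*: This follows from (3).

*Converse*: Write $u$ for $u^n$, put $M=|\mathcal X|^n$, and number the input words $1,\dots,M$ lexicographically. For $1\le a<M$, let $i(a)$ be the first position at which the words $a$ and $a+1$ differ. There are $(|\mathcal X|-1)|\mathcal X|^{i-1}$ values of $a$ with $i(a)=i$. Hence there are $D-1$ pairs $(a,u^{i(a)})$. List them in order of increasing $a$, breaking ties arbitrarily, and let $\rho(a,u)$ be the rank of $(a,u^{i(a)})$. Put $\rho(0,u)=0$ and $\rho(M,u)=D$.

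For $l=1,\dots,D$, define $t^{(l)}$ by

$$t^{(l)}(u)\le a\iff l\le\rho(a,u).\tag{4}$$

The first $i$ letters of a word are determined by comparing it with those $a$ for which $i(a)\le i$. Thus each $t^{(l)}$ is a strategy. These strategies are distinct, because every rank from $1$ to $D-1$ occurs. The uniform distribution on them realizes

$$P(a|u)=\frac{\rho(a,u)-\rho(a-1,u)}{D}.$$

The numerator lies between $1$ and $2|\mathcal U|^n$, while $D>M|\mathcal U|^n/2\ge4|\mathcal U|^n$. Therefore $0<P(a|u)<1/2$.

The channel emits one informative bit, at the end of the block. Its states are of two types, and their probabilities are proportional to the following weights. The CSIR always reveals the type.

1. For each $u$ and $1\le j\le M$, there is a state of weight $w(u,j)$. The CSIT is $u$, the CSIR is $(u,j)$, and the output is $1\{x^n=j\}$.
2. For each $u,u'$ and $1\le a,a'<M$, there are two states of weight $\eta/2$, both with CSIR $(u,a,u',a')$. In one, the CSIT is $u$ and the output is $1\{x^n\le a\}$. In the other, the CSIT is $u'$ and the output is $1\{x^n\le a'\}$.

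Each of $u,u',j,a,a'$ is a word of length $n$, so the state and CSIR alphabets need not depend on $n$.

Let $p(t)$ realize a kernel $Q$. Put $E_{u,a}=\{T(u)\le a\}$ and $F_{u,a}=\Pr(E_{u,a})=\sum_{j\le a}Q(j|u)$. Up to a positive constant factor, $I(T;Y^n|V^n)$ equals

$$\sum_{u,j}w(u,j)h(Q(j|u))+\eta\sum_{u,a,u',a'}\left[h\!\left(\frac{F_{u,a}+F_{u',a'}}2\right)-(\ln2)\Pr(E_{u,a}\triangle E_{u',a'})\right].\tag{5}$$

We have $\Pr(E_{u,a}\triangle E_{u',a'})\ge|F_{u,a}-F_{u',a'}|$, with equality exactly when the two events are nested up to a null set. Substituting this bound shows that (5) is at most

$$\sum_{u,j}w(u,j)h(Q(j|u))+\eta\,\Phi(Q),\tag{6}$$

where $\Phi$ is concave and is Lipschitz near $P$. Let $\lambda(u,j)$ be a supergradient of $\Phi$ at $P$, and choose

$$w(u,j)=\frac{1-\eta\lambda(u,j)}{h'(P(j|u))}.$$

For small $\eta>0$, these weights are positive and the second type has probability less than $\varepsilon$. In states of the first type, the CSIR determines the CSIT.

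With this choice, the all-ones vector is a supergradient of (6) at $P$. Since $\sum_{u,j}(Q(j|u)-P(j|u))=0$ and (6) is strictly concave, $P$ is its unique maximizer. The uniform distribution on the $t^{(l)}$ attains this maximum in (5). Hence every maximizer of (5) realizes $P$ and makes all the events $E_{u,a}$ nested. Their probabilities are $\rho(a,u)/D$, so they cut the probability space into $D$ cells of probability $1/D$. By (4), $T=t^{(l)}$ on the $l$-th cell. ∎

We now turn to the case $U^n=k(V^n)$. Equations (20)–(29) of [1] show that here $I(T;Y^n|V^n)=I(X^n;Y^n|V^n)$ for every $p(t)$. It follows that

$$H_{\min}=\min\{H^*(P):P\text{ is a causal kernel maximizing }I(X^n;Y^n|V^n)\}.\tag{7}$$

To evaluate $H^*(P)$, define

$$R(\theta)=\max_\tau\sum_{x^n}\big(P_\tau(x^n)\bmod\theta\big)=\max_{u_1}\sum_{x_1}\cdots\max_{u_n}\sum_{x_n}\big(P(x^n|u^n)\bmod\theta\big)$$

and

$$K(P)=\int_0^1R(\theta)\,\frac{d\theta}\theta.$$

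Note that $R(\theta)=1$ for $\theta>1$, and that $R(\theta)\le\min\{1,|\mathcal X|^n\theta\}$.

*Theorem 2:* Every causal kernel satisfies

$$K(P)-(1-\gamma)\le H^*(P)\le K(P)+\tfrac12\ln2.\tag{8}$$

The two bounds differ by less than 1.11 bits.

*Proof:*

*Achievability*: Fix $\theta_0\in(1,2]$ and let $\theta_j=2^{-j}\theta_0$. We maintain a nonnegative array $r(u^n,x^n)$, initially equal to $P(x^n|u^n)$. In stage $j=0,1,\dots$, we repeat the following step for as long as possible. Find a strategy $t$ with $r(u^n,t(u^n))\ge\theta_j$ for all $u^n$, subtract $\theta_j$ from these entries, and create an atom of probability $\theta_j$ labeled $t$.

A strategy has exactly one play against each probe. Therefore the probability $m$ not yet assigned to atoms always satisfies

$$m=\sum_{x^n}r(\tau(x^n),x^n)\qquad\text{for every }\tau.\tag{9}$$

In particular, each stage ends. At the end of stage $j$,

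$$\min_{u_1}\max_{x_1}\cdots\min_{u_n}\max_{x_n}r(u^n,x^n)<\theta_j,$$

since otherwise the maximizing choices would define another admissible strategy. The minimizing choices then define a probe $\tau_0$ with $r(\tau_0(x^n),x^n)<\theta_j$ for all $x^n$.

Every amount subtracted so far is a multiple of $\theta_j$. Hence $r\ge P\bmod\theta_j$ entrywise, with equality on the entries selected by $\tau_0$. By (9), $m=R(\theta_j)$ at the end of stage $j$. This tends to zero. Applying (9) to constant probes shows that $r$ tends to zero as well. Thus the label $T$ of a random atom solves (2).

For $0<\theta\le1$, let $\theta^+$ be the smallest $\theta_j$ that is at least $\theta$. The atoms of probability less than $\theta$ have total probability $R(\theta^+)$. Since $T$ is a function of the atom,

$$H(T)\le\int_0^1R(\theta^+)\,\frac{d\theta}\theta.$$

Now take $\ln\theta_0$ uniform on $(0,\ln2]$. For each $\theta$, the variable $\ln(\theta^+/\theta)$ is uniform on $[0,\ln2)$. The mean of the last bound is therefore

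$$\frac1{\ln2}\int_0^{\ln2}\!\int_0^\infty R(e^{b-s})\,ds\,db=\frac1{\ln2}\int_0^{\ln2}\big(K(P)+b\big)\,db=K(P)+\tfrac12\ln2.$$

Some value of $\theta_0$ does at least this well.

*Converse*: Let $p(t)$ solve (2). For each probe $\tau$, the number $P_\tau(x^n)$ is the total probability of the strategies whose play against $\tau$ is $x^n$. We obtain

$$\begin{aligned}
K(P)&\le\sum_t\int_0^1\big(p(t)\bmod\theta\big)\frac{d\theta}\theta &&(10)\\
&=\sum_t p(t)\left[\ln\frac1{p(t)}+\int_0^1\left(\frac1b-\left\lfloor\frac1b\right\rfloor\right)db\right] &&(11)\\
&=H(T)+1-\gamma, &&(12)
\end{aligned}$$

where (10) holds because $q\mapsto q\bmod\theta$ is subadditive; (11) follows by splitting the integral at $\theta=p(t)$; and (12) uses the standard value $1-\gamma$ of the integral in (11). ∎

The bound on $R$ gives $K(P)\le n\ln|\mathcal X|+1$. Hence, whenever $U^n=k(V^n)$,

$$H_{\min}\le n\ln|\mathcal X|+1+\tfrac12\ln2,$$

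and a noiseless channel shows that the leading term is needed. In contrast, $\ln D\ge n\ln(|\mathcal X||\mathcal U|)-\ln2$. An arbitrarily small probability that the receiver misses the CSIT can thus raise the worst-case entropy by $\ln|\mathcal U|$ per symbol.

Adaptive probes are essential in Theorem 2. For binary alphabets, let $X_i$ be a fair bit if $u_j=x_{j-1}$ for all $2\le j\le i$, and let $X_i=0$ otherwise. A probe with $u_i=x_{i-1}$ makes the play uniform, so $H^*(P)$ is at least $n$ bits. However, for every fixed $u^n$ the nonzero probabilities are $2^{-1},2^{-2},\dots,2^{-n},2^{-n}$. A noncausal coupling therefore needs less than 2 bits.

## IV. MINIMUM STRATEGY ENTROPY FOR MEMORYLESS KERNELS

Let $P_n(x^n|u^n)=\prod_i p(x_i|u_i)$ and $\bar H=\max_uH(p(\cdot|u))$. For $X\sim p(\cdot|u)$, define

$$\xi_u=-\ln p(X|u)-\bar H,\qquad\delta_u=-E\xi_u\ge0,\qquad\sigma_u^2=E\xi_u^2,\qquad\kappa_u=E\xi_u^3.$$

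Call $u$ *maximal* if $\delta_u=0$. Let $\sigma_+$ and $\sigma_-$ be the largest and smallest $\sigma_u$ among maximal letters. Let $\Delta_\pm$ be the largest minus the smallest $\kappa_u$ among maximal letters with $\sigma_u=\sigma_\pm$. Put

$$\alpha=\sqrt{\frac2\pi}\,(\sigma_+-\sigma_-),\qquad
\beta=\frac1{3\sqrt{2\pi e}}\cdot\frac{\Delta_+\sigma_+^{-3}+\Delta_-\sigma_-^{-3}}{\sigma_+^{-1}+\sigma_-^{-1}},\tag{13}$$

with $\beta=0$ if $\sigma_-=0$.

*Theorem 3:* For every fixed $p(x|u)$, as $n\to\infty$,

$$H^*(P_n)=n\bar H+\alpha\sqrt n+\beta\ln n+O(1).$$

In particular, $H^*(P_n)-n\bar H$ is bounded if and only if all maximal letters have the same $\sigma_u$ and the same $\kappa_u$.

*Proof:*

*Reduction to a recursion*: For any causal kernel, let $f(s)=\max_\tau P_\tau\{-\ln P_\tau(X^n)>s\}$. Since $q\,1\{q<\theta\}\le q\bmod\theta\le\min\{q,\theta\}$, we have

$$f(s)\le R(e^{-s})\le\int_0^\infty f(s-b)e^{-b}\,db.$$

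Integration gives $0\le K(P)-\int_0^\infty f\le1$. For $P=P_n$, put $f_n(s)=f(n\bar H+s)$. Conditioning on the first step of a probe gives

$$f_n(s)=\max_uEf_{n-1}(s-\xi_u),\qquad f_0(s)=1\{s<0\},\tag{14}$$

and Theorem 2 gives

$$H^*(P_n)=n\bar H+\int_{-\infty}^\infty(f_n-f_0)\,ds+O(1).\tag{15}$$

If $\sigma_+=0$, some $\lambda>0$ satisfies $Ee^{\lambda\xi_u}\le1$ for all $u$. Induction yields $f_0\le f_n\le\min\{1,e^{-\lambda s}\}$, which proves the theorem in this case. We next assume $\sigma_->0$ and bound $f_n$ above and below by explicit functions. The case $\sigma_-=0<\sigma_+$ is treated last.

*The comparison functions*: Let $\sigma(z)=\sigma_+$ for $z\ge0$ and $\sigma(z)=\sigma_-$ for $z<0$. Define

$$\psi(z)=\frac{2\,\phi(z/\sigma(z))}{\sigma_++\sigma_-},\qquad\Psi(z)=\int_z^\infty\psi,\qquad
\mu(z)=\frac16\max_{\substack{u\text{ maximal}\\ \sigma_u=\sigma(z)}}\kappa_u\psi''(z).$$

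The function $\psi$ is a probability density with mean $\alpha$, and $\psi'=-z\psi/\sigma^2$. On the half-line with parameter $\sigma_\pm$, the positive and negative parts of $\psi''$ each integrate to $2\phi(1)/((\sigma_++\sigma_-)\sigma_\pm)$. On the same half-line, $\psi$ integrates to $\sigma_\pm/(\sigma_++\sigma_-)$. Hence the choice of $\beta$ in (13) is equivalent to

$$\int_{-\infty}^\infty\frac{\mu-\beta\psi}{\sigma^2}\,dz=0.\tag{16}$$

Put

$$J(z)=2\int_z^\infty\frac{\mu-\beta\psi}{\sigma^2},\qquad\chi(z)=\psi(z)\int_0^z\frac J\psi.$$

Then $\chi(0)=0$ and $\chi'=J-z\chi/\sigma^2$. Consequently,

$$\tfrac12\sigma^2\chi''+\tfrac12(z\chi)'=\beta\psi-\mu\qquad(z\ne0).\tag{17}$$

Both $\psi'$ and $\chi'$ are locally Lipschitz on $\mathbb R$. On each open half-line, $\psi$ is smooth and $\chi''$ is locally Lipschitz. By (16), $J$ is a Gaussian tail integral on both sides. Thus $\psi$, $\chi$ and their first three derivatives, where defined, are bounded by a polynomial in $|z|$ times $\psi(z)$.

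Let $\omega(z)=(1+|z|^{3/2})^{-1}$. Any polynomial multiple of $\psi$ is $O(\omega)$ everywhere and is $O(n^{-2}\omega)$ for $|z|>\ln n$. For a sign $\epsilon=\pm1$ and a constant $A$, set

$$c_n=\beta\ln n+\epsilon\,(A-8n^{-1/8}),\qquad z=\frac{s-c_n}{\sqrt n},$$

$$G_n(s)=\Psi(z)+n^{-1/2}\chi(z),\qquad W_n(s)=n^{-2/3}\omega(z),\qquad g_n=G_n+\epsilon W_n.$$

For any such sequence of functions, write $\nabla_ug=Eg_{n-1}(s-\xi_u)-g_n(s)$. The estimates below hold for all large $n$, uniformly in $z$ and $A$. The letters $c$ and $c'$ denote positive constants that depend only on $p(x|u)$.

*One-step estimates*: At time $n-1$, the point $s-\xi_u$ has scaled coordinate $z+\eta$, where

$$\eta=-\frac{\xi_u}{\sqrt{n-1}}+\frac z{2n}+\frac\beta{n^{3/2}}+\frac\epsilon{n^{13/8}}+O\!\left(\frac{1+|z|}{n^2}\right).\tag{18}$$

Only the first term is random. For maximal $u$, the moments $E\eta^2$, $E\eta^3$ and $E\eta^4$ equal $\sigma_u^2/n$, $-\kappa_un^{-3/2}$ and $0$, respectively, up to errors $O((1+z^4)n^{-2})$.

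If $|z|>n^{-3/8}$, then $z$ and $z+\eta$ have the same sign. For maximal $u$, expanding $\Psi$ to third order and $\chi$ to second order gives

$$\nabla_uG=\frac{z\psi}{2n}\left(\frac{\sigma_u^2}{\sigma^2}-1\right)+n^{-3/2}\Lambda_u-\epsilon n^{-13/8}\psi+O(n^{-2}\omega),\tag{19}$$

where

$$\Lambda_u=\tfrac12\sigma_u^2\chi''+\tfrac12(z\chi)'+\tfrac16\kappa_u\psi''-\beta\psi.$$

The first term of (19) is never positive. If $\sigma_u=\sigma(z)$, that term vanishes, and (17) gives $\Lambda_u=\kappa_u\psi''/6-\mu\le0$, with equality for at least one such $u$.

If $|z|\le n^{-3/8}$ and $u$ is maximal, we expand to one order less and use the Lipschitz continuity of $\psi'$ and $\chi'$. This gives

$$\nabla_uG=\frac{z\psi}{2n}\left(\frac{\sigma_u^2}{\sigma^2}-1\right)+O(n^{-3/2}).\tag{20}$$

Next, $\omega'$ is absolutely continuous, and

$$z\omega'=-\tfrac32\omega(1-\omega),\qquad\omega''=-\tfrac34|z|^{-1/2}\omega^2+\tfrac92|z|\omega^3\le\frac{c\,\omega}{1+z^2}.$$

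For every $u$, Taylor's formula with integral remainder and (18) give

$$\nabla_uW\le\delta_u(n-1)^{-7/6}\omega'+n^{-5/3}\left[\tfrac23\omega+\tfrac12z\omega'+\frac{c\,\omega}{1+z^2}\right]+O(n^{-2}\omega).$$

The bracket is asymptotic to $-\omega/12$ as $|z|\to\infty$, and $\psi$ is bounded below on compact sets. Therefore

$$\nabla_uW\le\delta_u(n-1)^{-7/6}\omega'+n^{-5/3}\left(c'\psi-\frac\omega{24}\right)+O(n^{-2}\omega).\tag{21}$$

Finally, suppose that $|z|\le n^{-3/8}$ and that $u$ is maximal with $\sigma_u>0$. Then $\omega''\le-cn^{3/16}$ between $z$ and $z+\eta$, and $E\eta^2\ge c/n$. The same Taylor formula now gives

$$\nabla_uW\le-c'n^{-71/48}.\tag{22}$$

This dominates the error in (20), because $71/48<3/2$.

*Achievability*: Take $\epsilon=1$. We claim that $\nabla_ug\le0$ for every $u$, wherever $g_n(s)<1$.

If $u$ is maximal and $|z|\le n^{-3/8}$, the claim follows from (20) and (22).

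Suppose that $u$ is maximal and $|z|>n^{-3/8}$. The first two terms of (19) then sum to at most $O(n^{-2}\omega)$. We have already seen this when $\sigma_u=\sigma(z)$. Otherwise the first term is at most $-c|z|\psi/n$, which dominates the second for $|z|\le\ln n$. For $|z|>\ln n$, the second is itself $O(n^{-2}\omega)$. Adding (21), we obtain

$$\nabla_ug\le-n^{-13/8}\psi+n^{-5/3}\left(c'\psi-\frac\omega{24}\right)+O(n^{-2}\omega)\le0,\tag{23}$$

since $13/8<5/3<2$.

It remains to consider $\delta_u>0$. For $|z|\le\ln n$, a first-order expansion gives $\nabla_uG=-(1+o(1))\delta_un^{-1/2}\psi$. Hence, for all $z$,

$$\nabla_uG\le-\tfrac34\delta_un^{-1/2}\psi+O(n^{-2}\omega).$$

In view of (21), it suffices to show that $n^{-2/3}\omega'\le\psi/2$. This is immediate for $z\ge0$. For $z<0$, the condition $g_n(s)<1$ implies

$$n^{-2/3}\omega<1-\Psi+n^{-1/2}|\chi|.$$

This forces $|z|\le\ln n$, and the right side is then at most $c\psi$. Since $\omega'\le3\omega/(2|z|)$, the required inequality holds for $|z|\ge3c$. On the remaining compact interval it holds for all large $n$. The claim is proved.

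Fix $N$ so large that all the preceding estimates hold for $n\ge N$. We may also assume that

$$N^{-1/2}|\chi|\le\min\{\Psi,1-\Psi\}+N^{-2/3}\omega,\tag{24}$$

because the first term on the right suffices for $|z|\le\ln N$ and the second suffices beyond that. Thus $g_N\ge0$ everywhere. Also, $g_N\ge1$ for all sufficiently negative $z$. Since $f_N\le1$ and $f_N$ vanishes for large $s$, a large enough $A$ ensures $f_N\le g_N$. The claim and (14) now give $f_n\le g_n$ for all $n\ge N$ by induction; where $g_n\ge1$ there is nothing to prove.

For either sign $\epsilon$,

$$\int(g_n-f_0)\,ds=c_n+\alpha\sqrt n+\int\chi+\epsilon n^{-1/6}\int\omega=\alpha\sqrt n+\beta\ln n+O(1).\tag{25}$$

Together with (15), this proves the upper bound.

*Converse*: Take $\epsilon=-1$. At each $z$, choose a maximal $u$ with $\sigma_u=\sigma(z)$, and with $\Lambda_u(z)=0$ if $z\ne0$. For $|z|\le n^{-3/8}$, (20) and (22) give $\nabla_ug\ge0$. For the other $z$, (19) and (21) give

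$$\nabla_ug\ge n^{-13/8}\psi-n^{-5/3}\left(c'\psi-\frac\omega{24}\right)-O(n^{-2}\omega)\ge0.$$

By (24), $g_N\le1$ everywhere. Also, $g_N\le0$ for all sufficiently large $z$. Since $f_N=1$ for sufficiently negative $s$, a large enough $A$ ensures $g_N\le f_N$. Induction using (14) gives $g_n\le f_n$ for all $n\ge N$, and (25) proves the lower bound.

*The case $\sigma_-=0<\sigma_+$*: Now $\beta=0$. Some $\xi_u$ is identically zero, so $f_n(s)=1$ for $s<0$. Define the comparison functions by the same formulas, but only for $z\ge-1$ and with $\sigma(z)=\sigma_+$ throughout. Then $\Psi(0)=1$ and $\int_0^\infty\Psi=\alpha$. There is no change of parameter at zero, so (19) holds for all $z\ge0$.

Both one-step inequalities remain valid for $z\ge0$. The only new case is the upper bound with $\sigma_u=0$ and $0\le z\le n^{-3/8}$. There $\Lambda_u=(z\chi)'/2=O(z)$, so the first two terms of (19) have a nonpositive sum and (23) applies. Moreover, $|\chi(z)|\le c\min\{|z|,1\}$. For large $n$, this gives $G_n\ge1$ for $-1\le z\le0$ and $G_n\le1$ for $z\ge0$.

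For $\epsilon=1$ and large $A$, the induction gives $f_n\le g_n$ on $z\ge-1$. The bound is automatic for $z\le0$, and the recursion is needed only for $z>0$.

For $\epsilon=-1$, let $b$ bound all the $|\xi_u|$. Take $A$ so large that $c_n\le-b$ for all $n$ and $g_N\le0$ on $s\ge-b$. The induction gives $g_n\le f_n$ on $s\ge-b$. The bound is automatic for $-b\le s<0$, and the recursion is needed only for $s\ge0$.

In both cases $c_n$ is bounded. Integration gives $\int_0^\infty f_n=\alpha\sqrt n+O(1)$, and (15) completes the proof. ∎

We give two examples, each with two CSIT letters and with entropy measured in bits.

- One row is uniform on 8 letters. The other has 2 letters of probability $1/4$ and 8 of probability $1/16$. Then $H^*(P_n)=3n+\sqrt{2n/\pi}+O(1)$.
- One row has 12 letters of probability $2^{-4}$ and 64 of probability $2^{-8}$. The other has one letter of probability $2^{-2}$ and 48 of probability $2^{-6}$. Both rows have $\sigma_u^2=3$, and $\kappa_u=\pm6$. Then $H^*(P_n)=5n+\frac4{3\sqrt{2\pi e}}\ln n+O(1)$.

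Every $p(x|u)$ with all entries below $1/2$, including these two, arises from a channel with $H_{\min}=H^*(P_n)$. Let the pairs $V_i=S_i=(U_i,J_i)$ be i.i.d., with $U_i$ uniform. Given $U_i=u$, draw $J_i$ from the support of $p(\cdot|u)$ with probability proportional to $1/h'(p(j|u))$. Let $Y_i=1\{X_i=J_i\}$. Given $u$, consider the divergence of the law of $(J_i,Y_i)$ under input $x$ from its law under $p(\cdot|u)$. This divergence is constant on the support of $p(\cdot|u)$ and strictly smaller outside it. The laws for the inputs in the support are linearly independent. Both properties pass to products. By the Kuhn–Tucker conditions for capacity, $P_n$ is therefore the only optimal kernel in (7).

Finally, we compare Theorem 3 with the problem in which $t$ may be any map from $\mathcal U^n$ to $\mathcal X^n$. Theorem 2, applied to a single super symbol, gives (15) with $f_n$ replaced by

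$$\tilde f_n(s)=\max_{u^n}\Pr\Big\{\sum_i\xi_{u_i}>s\Big\},$$

where the summands are independent. Fix $z\ne0$ and let $s=z\sqrt n$. Words with more than $n^{3/4}$ nonmaximal letters give a vanishing probability, by Chebyshev's inequality. Applying the central limit theorem to the other words shows that $\tilde f_n(z\sqrt n)\to\max_\pm\Pr\{\sigma_\pm Z>z\}$, where $Z$ is standard normal. Hoeffding's inequality permits integration of this limit. The least noncausal entropy is thus

$$n\bar H+\frac{\sigma_+-\sigma_-}{\sqrt{2\pi}}\sqrt n+o(\sqrt n)=n\bar H+\frac\alpha2\sqrt n+o(\sqrt n).$$

Hence causality doubles the coefficient of $\sqrt n$.

## V. CONCLUSION

We studied how far the auxiliary variable in the capacity formula of [1] can be reduced without any loss of rate. With general CSI and at least eight input words per block, the worst case is exactly $D$ strategies and $\ln D$ nats. When the CSIT is a function of the CSIR, the least entropy for each optimal input kernel is given by an explicit integral to within 1.11 bits; we do not claim that this constant is the best possible. For memoryless kernels, we determined the least entropy up to a term that stays bounded as the block length grows.
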